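# Sharp Limits of Conformal Inference for Experimental Attrition with Discrete Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal intervals for participants who leave an experiment are calibrated with two estimated functions, and the coverage guarantee of Song (2026) loses the product of their errors. This paper determines how much of that loss can be avoided. I assume that outcomes are missing at random, that overlap holds, and that covariates are discrete, with respondents' cell probabilities at least $1/K$ and known up to a factor $\kappa$. When the errors are small but dominate sampling noise, their product can be divided by a Chebyshev number $T_\ell$. Away from the transition points, no rule for choosing the threshold does asymptotically better. For fixed errors and sample size $N$, the index $\ell$ rises by one as $K$ falls below each of $N^2,N^{3/2},N^{4/3},\dots$. I also construct intervals for dropouts' treatment effects that have finite-sample coverage with no assumption on the two estimates. They asymptotically match an oracle union-bound interval at any miscoverage level below $\alpha/\Gamma_\ell$. For $\alpha<1/2$ and $K$ between transition points, no method can reduce the explicit constant $\Gamma_\ell$.

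## 1 Introduction

Randomization makes treatment groups comparable at the start of an experiment, but it does not determine who stays until the end. Song (2026) uses conformal inference to predict the individual treatment effects (ITEs) of those who leave. Building on Lei and Candès (2021) and Yang, Kuchibhotla and Tchetgen Tchetgen (2024), the method chooses a threshold for a nonconformity score by solving an influence-function equation. Theorem B.1 of that paper bounds the coverage loss by a sampling term plus a product. One factor is the error in the attrition model, and the other is the error in the conditional distribution of the score.

The known arguments that such a product is unavoidable divide the covariate space so finely that no two participants share a cell. Survey covariates are often different. In Song's second application, the covariates in Table F.1, with age in whole years, allow 64,800 profiles for $N=3{,}714$ participants, or about $N^{1.35}$. This is too many for estimation within cells, yet some participants will share a profile.

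In this paper, I determine what those coincidences are worth. Besides missingness at random (MAR) and overlap, I assume that respondents' cell probabilities are at least $1/K$ and known up to a factor $\kappa$.

There are three contributions. First, I show that $\ell$ balancing steps applied to the attrition weights divide the product term by a Chebyshev number $T_\ell$. The price is a sampling error of order $\rho_\ell=N^{-1/2}(K/N)^{\ell/2}$ when $K\ge N$.

Second, I prove a matching lower bound for small estimation errors. Whenever the reduced product lies well between $\rho_\ell$ and $\rho_{\ell+1}$, it is the asymptotic minimax coverage error of threshold rules, including the constant. The case $\ell=0$ identifies a range in which Song's calibration is exactly optimal.

Third, I drop all assumptions on the accuracy of the two estimates. Finite-sample coverage of dropouts' ITEs then costs an explicit factor $\Gamma_\ell$ in the miscoverage level. For $\alpha<1/2$ and $\rho_\ell\ll1\ll\rho_{\ell+1}$, this factor is the best possible in the worst case, over all prediction sets.

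Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 treats the product term, Section 5 treats interval length, and Section 6 concludes. Proofs are in the Appendix.

## 2 Current Approaches to the Product Term

A first line of work studies estimation from black-box nuisance estimates. Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025) show that the product rate is optimal for several functionals. Their results hold up to constants and use continuous covariates. For prediction, Qiu, Dobriban and Tchetgen Tchetgen (2023) and Tao, Zhou and Yang (2026) prove impossibility results for distribution-free inference.

A second line reduces the product with higher-order influence functions (Robins et al. 2008). The closest work is Zeng et al. (2024), who bound minimax rates for average effects with many discrete covariate values. They also study second-order estimators that use knowledge of the covariate distribution. Lee and Weidner (2021) bound average effects by pooling a few observations with common covariates. Lee and Barber (2021) find a transition at $N^2$ cells in distribution-free regression. The algorithm below is a higher-order correction in this tradition. I know of no earlier exact constants for coverage error or interval length across these transitions.

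A third line supplies the tools. Chebyshev step sizes come from Richardson's iteration (Young 1953). Raskhodnikova et al. (2009) and Wu and Yang (2019) use moment matching and Poisson sampling for support-size estimation, the latter with Chebyshev polynomials. The paired random signs in my lower bounds follow Robins et al. (2009).

## 3 Problem Setup and Notation

We observe $N$ independent, identically distributed units. Each has a covariate $X$ in a finite set, a treatment $D\in\{0,1\}$ and a response indicator $R$. The outcome $Y=Y(D)$ is seen only if $R=1$. Write $p=\mathbb P(R=0)$.

**Assumption 1 (Randomization).** $D$ is a fair coin independent of $(X,Y(0),Y(1))$.

**Assumption 2 (MAR).** $(Y(0),Y(1))\perp\!\!\!\perp R\mid X,D$.

**Assumption 3 (Overlap).** $c<\mathbb P(R=1\mid X,D)<1-c$ for a known $c\in(0,1/2)$.

These are Song's assumptions for a balanced experiment. The next one is additional.

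**Assumption 4 (Cell Probabilities).** There are known numbers $h(x,d)\ge1/K$ and $\kappa\in(1,\kappa_0]$ such that
$$h(x,d)\le\mathbb P(X=x,D=d,R=1)\le\kappa\,h(x,d).$$

If $h$ is constant, the cells have comparable sizes. More generally, $h$ may come from a rough model or a sampling frame. Increasing $K$ weakens the assumption.

Let $\mathsf T_\ell$ be the Chebyshev polynomial, defined by $\mathsf T_\ell(\cos t)=\cos \ell t$. Set
$$B=\frac{1-c}{c},\qquad T_\ell=\mathsf T_\ell\Big(\frac{\kappa+1}{\kappa-1}\Big),\qquad \rho_\ell=N^{-1/2}\max(1,K/N)^{\ell/2}.$$
Limits are as $N\to\infty$ with $c$ and $\kappa_0$ fixed, and $a\ll b$ means $a/b\to0$. Unless stated otherwise, $C$ depends only on $\ell,c,\kappa_0$.

We meet two calibration problems. Each has a cell variable $W$, a score $V$, and an indicator $S$ of the units whose score is observed.

- **Fixed score.** Here $W=(X,D)$, $S=R$, and $V$ is a fixed function of $(X,D,Y)$. This is the calibration problem in Song's second step.
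- **Potential outcome $d$.** Here $W=X$, $S=R\,\mathbb 1\{D=d\}$, and $V$ is a fixed function of $(X,Y(d))$.

In both problems, the law of $V$ given $W$ is the same for units with $S=1$ as for dropouts. With $x$ denoting a value of $W$, define
$$u(x)=\mathbb P(W=x,S=1),\quad v(x)=\mathbb P(W=x,R=0),\quad w=\frac vu,\quad y=\frac uh\in[1,\kappa].$$
The weight $w$ lies in $[1/B,B]$ in the first problem and in $[2/B,2B]$ in the second. Let $m(t,x)=\mathbb P(V<t\mid W=x)$. The coverage of a threshold $t$ among dropouts is
$$F(t)=\mathbb P(V<t\mid R=0)=\frac1p\sum_xv(x)m(t,x).$$

As in Song's conditions (A1) and (A2), we are given estimates $\hat w(x)\in[0,2B]$ and $\hat m(t,x)\in[0,1]$, with $\hat m$ nondecreasing in $t$. They come from separate data and are treated as fixed. We measure errors by $\|f\|^2=\sum_xu(x)f(x)^2$, and the exact constants refer to this norm. In Song's notation, the fixed-score weight is $w=1/\pi_R$.

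## 4 Conformal Inference with Chebyshev Balancing

### 4.1 Estimation Algorithm

Fix $\ell\ge0$ with $N\ge\ell+1$. Define $\zeta_1,\dots,\zeta_\ell\in[1,\kappa]$ by
$$r(y)=\frac1{T_\ell}\,\mathsf T_\ell\Big(\frac{\kappa+1-2y}{\kappa-1}\Big)=\prod_{j=1}^\ell\Big(1-\frac y{\zeta_j}\Big).$$
Then $|r|\le1/T_\ell$ on $[1,\kappa]$. Split the sample into $\ell+1$ folds of size $n=\lfloor N/(\ell+1)\rfloor$, and write $\mathbb P_0,\dots,\mathbb P_\ell$ for the fold averages.

**Step I.** Set $w_0=\hat w$. For $j=1,\dots,\ell$, update the weight in each cell by its imbalance in fold $j$:
$$w_j(x)=w_{j-1}(x)+\frac{\mathbb P_j\big[\mathbb 1\{W=x\}\{1-R-Sw_{j-1}(x)\}\big]}{\zeta_j\,h(x)}.$$

**Step II.** For a target coverage $1-\gamma$, compute
$$\Psi(t)=\mathbb P_0\Big[(1-R)\{\hat m(t,W)-(1-\gamma)\}+Sw_\ell(W)\{\mathbb 1\{V<t\}-\hat m(t,W)\}\Big].$$
Return $\hat\eta=\inf\{t:\Psi(t)\ge0\}\in[-\infty,\infty]$.

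For $\ell=0$ this is Song's rule. For $\ell\ge1$, the weights may be negative and their mean squared error may diverge. Their bias is smaller, however, and their noise averages out across cells.

**Lemma 1.** *Under Assumptions 1–4, in either calibration problem and for any $\gamma\in[0,1]$,*
$$\mathbb E\sup_t\Big|\Psi(t)-p\{F(t)-(1-\gamma)\}-\sum_xu\,r(y)\,(\hat w-w)\{m(t,\cdot)-\hat m(t,\cdot)\}\Big|\le C\rho_\ell .$$

*Proof.* See Section A.1.

### 4.2 Coverage for the Attrition Group

For the rest of this section, consider the fixed-score problem with $F$ continuous and $0<\gamma<1$.

**Theorem 1.** *Suppose Assumptions 1–4 hold, $\|\hat w-w\|\le\varepsilon$, and $\sup_t\|\hat m(t,\cdot)-m(t,\cdot)\|\le\delta$. Then*
$$\mathbb E\,|F(\hat\eta)-(1-\gamma)|\le\frac{\varepsilon\delta}{p\,T_\ell}+C\rho_\ell .$$

*Proof.* See Section A.2.

The divisor $T_\ell$ grows geometrically in $\ell$. If $\kappa\to1$ and $\ell\ge1$, then $T_\ell\sim\frac12\{4/(\kappa-1)\}^\ell$, so an accurate $h$ can also improve the rate.

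### 4.3 The Minimax Coverage Error

Fix $p_0\in(c,1-c)$ and let
$$\mathcal E_N=\inf_{\hat\eta}\ \sup\ \mathbb E\,|F(\hat\eta)-(1-\gamma)|.$$
The supremum is over all populations, scores and inputs $(h,\hat w,\hat m)$ that satisfy the hypotheses of Theorem 1 and have $p\ge p_0$. The infimum is over all rules, possibly randomized, that see the sample and the inputs. The loss is two-sided because an infinite threshold never undercovers.

**Theorem 2.** *There is $\varepsilon_0>0$, depending on $c,p_0,\gamma$, such that the following hold for all sequences with $0<\varepsilon,\delta\le\varepsilon_0$.*

*(i) Fix $\ell\ge0$. If $\sqrt K(\kappa-1)\to\infty$ and $\rho_\ell\ll\varepsilon\delta/T_\ell\ll\rho_{\ell+1}$, then*
$$\mathcal E_N=(1+o(1))\,\frac{\varepsilon\delta}{p_0\,T_\ell}.$$

*(ii) Fix $\kappa$ and $\iota>0$. If $\varepsilon\delta\ge N^{-1/2+\iota}$ and $K\gg N/\log N$, then $\mathcal E_N=\varepsilon\delta\,N^{o(1)}$.*

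*(iii) If $K\le N/\log N$, then $\mathcal E_N=O(N^{-1/2})$.*

*Proof.* See Sections A.4 and A.5.

For fixed $\kappa$, part (i) shows that Song's calibration is minimax, including the constant, when $N^{-1/2}\ll\varepsilon\delta\ll\sqrt K/N$. Part (ii) shows that the product cannot be improved by a power of $N$ even when the expected count in every cell grows slowly. Part (iii) uses ordinary stratification, and shows that the condition on $K$ in part (ii) has the right order.

The lower bound rests on a simple idea. Each cell has high or low attrition and high or low outcomes. The association between the two alternates in sign with the size of the cell. The sizes are arranged so that the association cancels in all groups of at most $\ell+1$ units sharing a cell, while it persists among dropouts as a whole.

## 5 Prediction Intervals for ITE without Accuracy Conditions

### 5.1 Finite-Sample Coverage

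A researcher seldom knows $\varepsilon$ and $\delta$. We now ask for coverage under Assumptions 1–4 alone, with $\kappa$ fixed. Define
$$\theta=\frac{B^2-1}{B^2+1},\qquad \Gamma_\ell=\frac{T_\ell+\theta}{T_\ell-\theta}.$$

Let $\mu_0,\mu_1$ be any fixed predictors and put $V_d=Y(d)-\mu_d(X)$. For a closed interval $I$, let $q_d(I)=\mathbb P(V_d\notin I\mid R=0)$. An oracle that knows $q_0$ and $q_1$ can use the union bound to obtain an ITE interval with miscoverage $\alpha$ and length
$$L_P(\alpha)=\inf\{|I_0|+|I_1|:q_0(I_0)+q_1(I_1)\le\alpha\}.$$

For each $d$, run Step I on the potential-outcome problem, starting from the constant $\hat w=4/(B+1/B)$. Set
$$\hat q_d(I)=\mathbb P_0[Sw_\ell(X)\mathbb 1\{V_d\notin I\}],\qquad \hat p=\mathbb P_0[1-R],\qquad \alpha_N=\alpha-\frac{4C\rho_\ell}{c(1-\theta)},$$
where $C$ is the constant in Lemma 1. If $\alpha_N<0$, report the real line. Otherwise minimize $|I_0|+|I_1|$ subject to
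$$\hat q_0(I_0)+\hat q_1(I_1)\le(1-\theta/T_\ell)\,\alpha_N\,\hat p, \tag{1}$$
and report $\mathcal C(x)=\mu_1(x)-\mu_0(x)+I_1-I_0$. Intervals containing all observed residuals satisfy (1). The minimum is attained because $\hat q_d(I)$ depends only on which residuals lie in $I$.

**Theorem 3.** *Under Assumptions 1–4, for every $N\ge\ell+1$ and an independent new unit,*
$$\mathbb P\big(Y(1)-Y(0)\in\mathcal C(X)\mid R=0\big)\ge1-\alpha, \tag{2}$$
*where the probability also averages over the sample. If $\ell$ is fixed, $\rho_\ell\to0$ and $\alpha'<\alpha/\Gamma_\ell$ is fixed, then uniformly over these populations,*
$$\mathbb P\big(|\mathcal C(X)|\le L_P(\alpha')\mid R=0\big)\to1. \tag{3}$$

*Proof.* See Section A.3.

### 5.2 A Matching Lower Bound

Call a procedure *valid* if it satisfies (2) for all populations obeying Assumptions 1–4. It may be randomized, may use the dropout's covariate and treatment, and may return any measurable set.

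**Theorem 4.** *Fix $\ell\ge0$, suppose $\rho_{\ell+1}\to\infty$, and consider any valid procedure.*

*(i) Let $Q$ and $Q'$ be laws for $(Y(0),Y(1))$ with $1/\Gamma\le dQ'/dQ\le\Gamma$ for some $\Gamma<\Gamma_\ell$. Suppose the ITE has a density under $Q'$. Let $L'(\alpha)$ be the least Lebesgue measure of a set containing the ITE with $Q'$-probability $1-\alpha$. Then there are populations obeying Assumptions 1–4, whose law of potential outcomes among dropouts converges to $Q$ in total variation, along which*
$$\liminf\ \mathbb E\big[|\mathcal C|\mid R=0\big]\ge L'(\alpha).$$

*(ii) If $0<\alpha<1/2$, $\mu_0=\mu_1=0$ and $\alpha'>\alpha/\Gamma_\ell$, then (3) does not hold uniformly.*

*Proof.* See Section A.6.

Bounded likelihood ratios usually appear in sensitivity analyses for unobserved confounding, as in Jin, Ren and Candès (2023). Here MAR holds exactly, and the researcher must still guard against every likelihood ratio below $\Gamma_\ell$. Table 1 gives an example.

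**Table 1. Sharp constants for $c=0.2$ and $\kappa=4$, with $\varepsilon$ and $\delta$ small and fixed**

| Range of $K$ | $\ell$ | Divisor of the product, $T_\ell$ | Divisor of the level, $\Gamma_\ell$ |
|---|---|---|---|
| $K\gg N^2$ | 0 | 1 | 16 |
| $N^{3/2}\ll K\ll N^2$ | 1 | 1.67 | 3.25 |
| $N^{4/3}\ll K\ll N^{3/2}$ | 2 | 4.56 | 1.48 |
| $N^{5/4}\ll K\ll N^{4/3}$ | 3 | 13.52 | 1.14 |
| $N^{6/5}\ll K\ll N^{5/4}$ | 4 | 40.51 | 1.04 |

## 6 Concluding Remarks

When covariates are discrete and their frequencies are roughly known, participants who share a profile carry information that doubly robust calibration leaves unused. Under Assumptions 1–4 and away from the transition points, Chebyshev balancing recovers all of it, in the worst-case asymptotic senses of Theorems 2 and 4.

The results have limitations. First, the constant $C$ grows with $\ell$, and I make no claim about gains at the sample sizes of Song's applications. Second, the method needs $h$ and $\kappa$, and the best $\ell$ in Theorem 1 depends on $\varepsilon\delta$. Third, Theorem 4 identifies the best uniform constant. It does not say that the union bound over arms gives the shortest interval in every population.

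Two questions remain open here. One is the exact constant at the transition points. The other is whether $\kappa$ can be learned from the same coincidences without losing a step of the table.

# Appendix

## A Technical Proofs

### A.1 Proof of Lemma 1

We use a standard maximal inequality, similar to Lemma 8 of Yang, Kuchibhotla and Tchetgen Tchetgen (2024).

**Lemma A.1.** *Let $(H_i,g_i)$ be independent pairs, where each $g_i$ is a random nondecreasing function with values in $[0,1]$. Then*
$$\mathbb E\sup_t\Big|\sum_i\{H_ig_i(t)-\mathbb EH_ig_i(t)\}\Big|\le4\Big(\sum_i\mathbb EH_i^2\Big)^{1/2}.$$

*Proof.* Let $\sigma_i$ be independent random signs and $U_i$ independent uniform variables. By symmetrization and Jensen's inequality, the left side is at most
$$2\,\mathbb E\sup_t\Big|\sum_i\sigma_iH_i\mathbb 1\{U_i<g_i(t)\}\Big|.$$
Condition on everything except the signs. The sets $\{i:U_i<g_i(t)\}$ are nested, so the supremum is at most the largest absolute partial sum in a fixed order. Doob's inequality bounds its expectation by $2(\sum_iH_i^2)^{1/2}$. Jensen's inequality finishes the proof. ∎

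Let $H_j=1-R-Sw_{j-1}(W)$ and
$$\xi_j(x)=\frac{(\mathbb P_j-\mathbb P)[\mathbb 1\{W=x\}H_j]}{\zeta_jh(x)},$$
where $\mathbb P$ integrates over one new unit with the earlier folds held fixed. Since $\mathbb P[\mathbb 1\{W=x\}H_j]=u(w-w_{j-1})$, Step I reads
$$w_j-w=(1-y/\zeta_j)(w_{j-1}-w)+\xi_j .$$
Iterating gives
$$w_\ell-w=r(y)(\hat w-w)+\sum_{j=1}^\ell r_j(y)\xi_j,\qquad r_j(y)=\prod_{i>j}(1-y/\zeta_i), \tag{A1}$$
with $|r_j|\le\kappa_0^\ell$. Given the earlier folds, $\xi_j(x)$ has mean zero and second moment at most
$$\frac{v+uw_{j-1}^2}{nh^2}\le\frac{\kappa_0K}{n}\,(2B+w_{j-1}^2).$$
By induction, $\mathbb Ew_j(x)^2\le C\max(1,K/N)^j$ for every $x$.

The conditional mean of $\Psi(t)$ given $w_\ell$ is
$$p\{F(t)-(1-\gamma)\}+\sum_xu\,(w_\ell-w)\{m(t,\cdot)-\hat m(t,\cdot)\}. \tag{A2}$$
The summand defining $\Psi$ consists of four terms of the form in Lemma A.1, with multipliers $1-R$ or $Sw_\ell(W)$. Hence the expected uniform distance between $\Psi$ and (A2) is at most $C\rho_\ell$.

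Now insert (A1) into (A2). The first term of (A1) gives the sum in the statement of Lemma 1. The $j$th noise term gives
$$(\mathbb P_j-\mathbb P)\Big[H_j\,\frac{y(W)\,r_j(y(W))}{\zeta_j}\,\{m(t,W)-\hat m(t,W)\}\Big].$$
Apply Lemma A.1 conditionally on the earlier folds, once for $m$ and once for $\hat m$. The expected supremum is at most $Cn^{-1/2}(\mathbb EH_j^2)^{1/2}\le C\rho_{j-1}$. Summing over $j$ proves Lemma 1. ∎

### A.2 Proof of Theorem 1

Let $\Delta=\sup_t|\Psi(t)-p\{F(t)-(1-\gamma)\}|$. Lemma 1, the bound $|r|\le1/T_\ell$ and the Cauchy–Schwarz inequality give $\mathbb E\Delta\le\varepsilon\delta/T_\ell+C\rho_\ell$.

Every $t<\hat\eta$ has $\Psi(t)<0$, so $F(t)\le1-\gamma+\Delta/p$. Every $t$ with $\Psi(t)\ge0$ has $F(t)\ge1-\gamma-\Delta/p$. Since $F$ is continuous on $[-\infty,\infty]$, we obtain $|F(\hat\eta)-(1-\gamma)|\le\Delta/p$. Take expectations and use $p\ge c$. ∎

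### A.3 Proof of Theorem 3

Since $w\in[2/B,2B]$, the chosen constant satisfies $|\hat w/w-1|\le\theta$. Therefore
$$|u\,r(y)(\hat w-w)|\le\theta v/T_\ell$$
in every cell. Apply Lemma 1 with $\gamma=1$ and $\hat m=0$ to the four scores $\pm V_0,\pm V_1$. This gives a random variable $\Delta\ge0$ with $\mathbb E\Delta\le4C\rho_\ell$ such that, for all pairs of intervals,
$$(1-\theta/T_\ell)\,p\,(q_0+q_1)-\Delta\ \le\ \hat q_0+\hat q_1\ \le\ (1+\theta/T_\ell)\,p\,(q_0+q_1)+\Delta. \tag{A3}$$

Coverage is trivial if $\alpha_N<0$. Otherwise, the union bound, (1) and (A3) show that the miscoverage given the sample is at most
$$q_0(I_0)+q_1(I_1)\le\alpha_N\frac{\hat p}p+\frac{\Delta}{c(1-\theta)}.$$
Its expectation is at most $\alpha$, which proves (2).

By (A3), every pair with $q_0+q_1\le\alpha'$ satisfies (1) on the event
$$(1+\theta/T_\ell)\,p\,\alpha'+\Delta\le(1-\theta/T_\ell)\,\alpha_N\hat p.$$
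If $\rho_\ell\to0$ and $\alpha'<\alpha/\Gamma_\ell$, this event has probability tending to one uniformly. This proves (3). ∎

### A.4 Two Indistinguishable Families of Populations

Both lower bounds use the following construction. Assume $\sqrt K(\kappa-1)\to\infty$. Here $\ell$ may depend on $N$.

**Cell sizes.** Choose $\varsigma$ with $K^{-1/2}\ll\varsigma\ll\kappa-1$. The polynomial
$$y\mapsto\mathsf T_\ell\Big(\frac{\kappa+1-2y}{\kappa-1-2\varsigma}\Big)$$
takes the values $(-1)^i$ at points $y_0<\dots<y_\ell$ of $[1+\varsigma,\kappa-\varsigma]$. Call its value at zero $T'$, so that $T'\ge1$. For fixed $\ell$ we have $T'/T_\ell\to1$, because the ratio of the two arguments tends to one and the zeros of $\mathsf T_\ell$ lie in $(-1,1)$.

Let $\Lambda_i=\prod_{j\ne i}y_j/(y_j-y_i)$ be the Lagrange weights for extrapolation to zero, and put $M_q=\sum_i\Lambda_iy_i^q$. The sign of $\Lambda_i$ is $(-1)^i$, and extrapolation is exact up to degree $\ell$. Thus
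$$\sum_i|\Lambda_i|=T',\qquad M_0=1,\qquad M_1=\dots=M_\ell=0,\qquad |M_q|\le(2\kappa)^q. \tag{A4}$$
For the last bound, the interpolation remainder gives $|M_q|\le\binom q{\ell+1}\kappa^q$ when $q>\ell$.

Define probabilities $\pi_i\propto|\Lambda_i|/y_i$ and let $\bar y=\sum_i\pi_iy_i$. Then
$$(-1)^i\pi_iy_i=\bar y\,\Lambda_i/T'. \tag{A5}$$

**Populations.** Fix $\bar w>0$. Take $a\in(0,1)$, a law $\bar Q$ for the potential outcomes, and a function $g$ with $\int g\,d\bar Q=0$ and $|g|\le b\le1$. Use $J=\lfloor K/\{2\bar y(1+\bar w)\}\rfloor$ covariate values.

Under hypothesis $\omega\in\{-1,1\}$, each value independently receives a type $(i,s,s')$. The index $i$ has law $\pi$, the sign $s$ is uniform and independent of $i$, and $s'=\omega s(-1)^i$. A value of this type has

- respondent mass $2y_i/K$;
- dropout mass $\bar w(1+as)\cdot2y_i/K$;
- potential outcomes with law $(1+s'g)\bar Q$, independently of response.

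Divide the masses by their total $Z$, and draw $D$ as an independent fair coin. Assumptions 1 and 2 hold, and the odds of dropping out are $\bar w(1\pm a)$.

**Lemma A.2.** *The construction has the following properties.*

*(a) Under either hypothesis, Assumption 4 holds with $h=1/K$ with probability tending to one, and $p\to\bar w/(1+\bar w)$ in probability. The dropouts' potential outcomes have law $(1+\nu g)\bar Q$, where $\nu=\omega a/T'+O_P(K^{-1/2})$.*

*(b) Average the law of the sample over the types. There is $C$, depending only on $\bar w$ and $\kappa_0$, such that the two resulting laws have total variation distance $o(1)$ whenever*
$$K\,e^{CN/K}\Big(\frac{ab}{T'}\Big)^2\frac{(CN/K)^{\ell+2}}{(\ell+2)!}\to0. \tag{A6}$$

*(c) Suppose $K\gg N$. After averaging over the types, and up to $o(1)$ in total variation, the sample, a new dropout's covariate and that dropout's potential outcomes are mutually independent. The covariate is uniform, and the potential outcomes have law $(1+\omega ag/T')\bar Q$.*

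*Proof of (a).* Each relevant total is a sum of $J\asymp K$ independent terms of size $O(1/K)$. Hence $Z=1+O_P(K^{-1/2})$, and the claim about $p$ follows in the same way. Since $\varsigma\gg K^{-1/2}$, all the ratios $y_i/Z$ lie in $[1,\kappa]$ with probability tending to one.

The number $\nu$ is the average of $s'$ weighted by dropout mass. By (A4) and (A5),
$$\frac{\mathbb E[y_i(1+as)s']}{\mathbb E[y_i(1+as)]}=\frac{\omega a}{\bar y}\sum_i(-1)^i\pi_iy_i=\frac{\omega a}{T'}. \tag{A7}$$

*Proof of (b).* Draw a Poisson number of units with mean $2NZ$. There are at least $N$ with probability tending to one, so it suffices to compare these larger samples. We may reveal both potential outcomes of each respondent and omit the independent coins $D$. The data from different covariate values are now independent.

Put $\lambda=4N/K$. For one covariate value, take as reference the Poisson process with dropout rate $\lambda\bar w$, respondent rate $\lambda$ and outcome law $\bar Q$. Suppose the value has $k$ units, of which $k_0$ are dropouts. The likelihood ratio of type $(i,s,s')$ is
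$$e^{\lambda(1+\bar w)}e^{-\lambda y_i\beta_s}\,y_i^k(1+as)^{k_0}\,\Pi_{s'},$$
where $\beta_s=1+\bar w(1+as)$ and $\Pi_\pm$ is the product of $1\pm g$ over the respondents.

Let $L_\omega$ be the average of this ratio under hypothesis $\omega$. If there is no respondent, then $L_+=L_-$. Otherwise, expanding the exponential and using (A5) gives
$$L_+-L_-=\frac{\bar y\,e^{\lambda(1+\bar w)}}{2T'}\,(\Pi_+-\Pi_-)\sum_{j\ge0}\frac{(-\lambda)^j}{j!}M_{k+j-1}\sum_{s=\pm1}s(1+as)^{k_0}\beta_s^j .$$
If $k+j=1$, then $k_0=j=0$ and the sum over $s$ vanishes. If $2\le k+j\le\ell+1$, then $M_{k+j-1}=0$. So only terms with $k+j\ge\ell+2$ remain. By the mean value theorem, the sum over $s$ is at most $aC^{k+j}$ in absolute value.

We need two further bounds. Keeping only $s=1$ gives
$$L_++L_-\ge\tfrac12e^{-C\lambda}(\Pi_++\Pi_-).$$
Also,
$$(\Pi_+-\Pi_-)^2\le C^kb^2(\Pi_++\Pi_-).$$
For $b\le1/2$, this follows from $|\Pi_+-\Pi_-|\le kb\,2^{k}$ and $\Pi_\pm\ge2^{-k}$. For $b>1/2$, it follows from $0\le\Pi_\pm\le2^k$.

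Combine these bounds with (A4), and bound one factor of the squared series by $e^{C\lambda}$. With the convention $0/0=0$,
$$\frac{(L_+-L_-)^2}{L_++L_-}\le e^{C\lambda}\Big(\frac{ab}{T'}\Big)^2C^k\sum_{\substack{j\ge0\\ k+j\ge\ell+2}}\frac{(C\lambda)^j}{j!}.$$
The reference expectation of the left side bounds the squared Hellinger distance for one covariate value. The reference probability of $k$ units is at most $(C\lambda)^k/k!$, and
$$\sum_{k+j\ge\ell+2}\frac{x^{k+j}}{k!\,j!}=\sum_{q\ge\ell+2}\frac{(2x)^q}{q!}\le e^{2x}\frac{(2x)^{\ell+2}}{(\ell+2)!}.$$
Squared Hellinger distance is subadditive over the $J\le K$ values. The total is therefore at most the expression in (A6), which proves (b).

*Proof of (c).* Given the types, a new dropout has covariate $x$ with probability equal to the dropout mass of $x$ divided by the total dropout mass. Replacing this total by its expectation changes the joint law by $O(K^{-1/2})$ in total variation.

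After the replacement, $x$ is uniform. Its type is drawn from the original law tilted by dropout mass, and the other types are unchanged. By (A7), the new potential outcomes have law $(1+\omega ag/T')\bar Q$.

Finally, generate the sample using a fresh, untilted type for $x$. Changing one type moves the population by $O(1/K)$ in total variation, and hence moves the law of the sample by $O(N/K)$. The three objects are now independent. ∎

For fixed $\ell$ and $K\ge N$, condition (A6) is equivalent to $ab/T_\ell\ll\rho_{\ell+1}$.

### A.5 Proof of Theorem 2

**A common lower bound.** Fix $p_1$ slightly above $p_0$, and put $\gamma_0=\min(\gamma,1-\gamma)$. Set
$$\bar w=\frac{p_1}{1-p_1},\qquad a=\frac{\varepsilon}{\bar w\sqrt{1-p_0}},\qquad \delta_1=\frac{\delta}{\sqrt{1-p_0}},\qquad b=\frac{2\delta_1}{\gamma_0}.$$
For small $\varepsilon_0$, uniformly over $p_1$ near $p_0$, we have $b\le1$ and $\bar w(1\pm a)\in(1/B,B)$.

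Let $G$ equal $\delta_1$ within distance $\gamma_0/2$ of $1-\gamma$, equal zero at distance $\gamma_0$ or more, and be linear in between. Under $\bar Q$, let $Y(0)=Y(1)$ be uniform on $[0,1]$, and take $g=G'$. Use the score $V=|Y|$ and the inputs $h=1/K$, $\hat w=\bar w$, and $\hat m$ equal to the uniform distribution function.

In every cell, $|w-\hat w|=\bar wa$ and $|m(t,\cdot)-\hat m(t,\cdot)|=G(t)\le\delta_1$. By Lemma A.2(a), with probability tending to one, $p\ge p_0$ and all the constraints defining $\mathcal E_N$ hold.

Suppose that (A6) holds and $a/T'\gg K^{-1/2}$. Put $\Delta=a\delta_1/T'$. On $[0,1]$, the coverage function is uniformly within $o_P(\Delta)$ of
$$F_\omega(t)=t+\omega aG(t)/T'.$$
We may restrict thresholds to $[0,1]$. Since $\Delta\le\gamma_0/2$, every such $t$ satisfies
$$\sum_{\omega=\pm1}|F_\omega(t)-(1-\gamma)|=2\max\{|t-(1-\gamma)|,\ aG(t)/T'\}\ge2\Delta .$$
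The lower bound $2\Delta$ remains true when each loss is capped at $2\Delta$. For the capped losses, discarding an event of probability $o(1)$ costs $o(\Delta)$. By Lemma A.2(b), so does replacing one law of the sample by the other. Averaging over $\omega$ gives
$$\mathcal E_N\ge(1-o(1))\,\frac{\varepsilon\delta}{\bar w(1-p_0)\,T'}. \tag{A8}$$

**Part (i).** The hypotheses imply $K\gg N$ and $ab/T'\asymp\varepsilon\delta/T_\ell\ll\rho_{\ell+1}$, so (A6) holds. They also give $a/T'\gg N^{-1/2}\ge K^{-1/2}$. Apply (A8), and then let $p_1\downarrow p_0$, so that $\bar w(1-p_0)\to p_0$. Theorem 1 gives the matching upper bound.

**Part (ii).** Theorem 1 with $\ell=0$ gives $\mathcal E_N=O(\varepsilon\delta)$. For the lower bound we may assume $K\le N$, since $\mathcal E_N$ is nondecreasing in $K$.

Take $\ell=\lceil\iota'\log N\rceil$ for a fixed $\iota'>0$. Since $N/K=o(\log N)$, we have $Ke^{CN/K}\le N^{1+o(1)}$. The last factor in (A6) is at most $\{CeN/(K\ell)\}^{\ell+2}$, which decays faster than every power of $N$. Thus (A6) holds.

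The bound $\mathsf T_\ell(z)\le(2z)^\ell$ for $z\ge1$ gives $T'=O(N^{C'\iota'})$, where $C'$ depends only on $\kappa$. For small $\iota'$, it follows that $a/T'\gg K^{-1/2}$. Then (A8) bounds $\mathcal E_N$ below by a constant times $\varepsilon\delta N^{-C'\iota'}$. Since $\iota'$ can be arbitrarily small, the claim follows.

**Part (iii).** Use two folds of size $n=\lfloor N/2\rfloor$. Let $n_x$ count the first fold's respondents in cell $x$, and let $\tilde m(t,x)$ be the fraction of them with $V<t$. Set $\tilde m=0$ when $n_x=0$. Apply the threshold rule to $\Psi(t)=\mathbb P_0[(1-R)\{\tilde m(t,W)-(1-\gamma)\}]$, computed on the second fold.

The expected uniform distance between $\Psi$ and $p\{F-(1-\gamma)\}$ has three parts. Sampling in the second fold contributes $O(n^{-1/2})$ by Lemma A.1. Empty cells contribute at most $e^{-n/K}=O(N^{-1/2})$. For the nonempty cells, Lemma A.1, applied conditionally on the first fold's cells and response indicators, gives at most
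$$4\Big(\mathbb E\sum_x\frac{v(x)^2\,\mathbb 1\{n_x>0\}}{n_x}\Big)^{1/2}\le4\Big(\frac{2B}{n}\Big)^{1/2}.$$
Here we used $\mathbb E[\mathbb 1\{n_x>0\}/n_x]\le2/\{nu(x)\}$. The argument of Section A.2 completes the proof. ∎

### A.6 Proof of Theorem 4

**Part (i).** Take $\bar w=(B+1/B)/2$, so that $\bar w(1+\theta)=B$ and $\bar w(1-\theta)=1/B$. Since $(\Gamma_\ell-1)/(\Gamma_\ell+1)=\theta/T_\ell$, we can fix $a$ with
$$T_\ell\,\frac{\Gamma-1}{\Gamma+1}<a<\theta .$$
Assumption 3 then holds. With $\varrho=dQ'/dQ$, set
$$\bar Q=\frac{Q+Q'}2,\qquad g=\frac{T'}a\cdot\frac{\varrho-1}{\varrho+1}.$$
Then $\int g\,d\bar Q=0$, and $|g|\le1$ for large $N$. The law $(1+\omega ag/T')\bar Q$ equals $Q'$ when $\omega=1$ and $Q$ when $\omega=-1$. The hypothesis $\rho_{\ell+1}\to\infty$ implies both $K\gg N$ and (A6).

Let $\varphi_N(t)$ be the probability that the procedure includes $t$, when the sample is drawn under $\omega=1$ and the new covariate and treatment are independent and uniform. Let $f'$ be the density of the ITE under $Q'$. Validity and Lemma A.2(a) and (c) give
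$$\int\varphi_Nf'\ge1-\alpha-o(1).$$

Under $\omega=-1$, Lemma A.2(b) and (c) show that, for every fixed $A$, the expected measure of $\mathcal C\cap[-A,A]$ is $\int_{-A}^A\varphi_N+o(1)$. By the Neyman–Pearson lemma,
$$\int_{-A}^A\varphi_N\ge L'\Big(\alpha+\int_{|t|>A}f'+o(1)\Big). \tag{A9}$$
The function $L'$ is finite and convex on $(0,1)$, and so is continuous there.

Because the truncated length is bounded, we may discard type assignments of total probability $o(1)$. By Lemma A.2(a), we can arrange that all remaining assignments satisfy Assumption 4 and have dropout law within $o(1)$ of $Q$. At least one has expected truncated length no smaller than their average. Letting $A\to\infty$ slowly proves part (i).

**Part (ii).** Choose $\Gamma\in(1,\Gamma_\ell)$ with $\alpha/\Gamma<\alpha'$. Since $\alpha<1/2$, we have $\alpha/\Gamma<1/(1+\Gamma)$. Because $L_P$ is nonincreasing, it suffices to treat $\alpha'<1/(1+\Gamma)$.

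Put $A=1+\Gamma$ and $Y(0)=0$. Under $Q'$, let $Y(1)$ be uniform on $[-A,A]$. Obtain $Q$ by multiplying this density by $\Gamma$ on $[-1,1]$ and dividing it by $\Gamma$ elsewhere. The result is a probability law.

Use the argument of part (i) with this fixed $A$. By (A9), there are populations with dropout law tending to $Q$ for which
$$\mathbb E\big[|\mathcal C\cap[-A,A]|\mid R=0\big]\ge2A(1-\alpha)-o(1).$$
In these populations, taking $I_0=\{0\}$ and a central interval $I_1$ gives
$$L_P(\alpha')\le2A(1-\Gamma\alpha')+o(1).$$
The two limits differ by $2A(\Gamma\alpha'-\alpha)>0$, and the truncated length is at most $2A$. The probability that $|\mathcal C|>L_P(\alpha')$ is therefore at least $\Gamma\alpha'-\alpha-o(1)$, so (3) fails. ∎
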